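\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\trc}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\LPN}{LPN}
\DeclareMathOperator{\LSN}{LSN}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Dist}{Dist}

\title{On the LPN-Hardness of Learning and Decoding\\
Random Stabilizer States with Weak Local Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

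\begin{document}
\maketitle

\begin{abstract}
We study the task of learning a uniformly random $n$-qubit stabilizer state from copies in which each qubit is depolarized independently at rate $p\le 1/2$. The learner may measure the copies jointly in any way. Assume that Learning Parity with Noise (LPN) with secret length $k=\lceil n/4\rceil$, $n$ examples and noise rate $w/k$ is hard for quantum circuits. We prove that once $pn\ge 144w^2$, the copies are computationally indistinguishable from the maximally mixed state, even given a description of the noiseless state. If the assumption holds for a polylogarithmic $w$, then polylogarithmically many errors per copy defeat every efficient learner, although $O(n^2)$ such copies determine the state. The proof reduces LPN to decoding random stabilizer codes. It remains meaningful for $p\le n^{-1/2}$, where the previously known reduction starts from an easy case of LPN. We also reduce in the opposite direction, from decoding one logical qubit at rate $w/n$ to LPN with secret length $n$ and noise rate $w^2/n$. At low noise, these quantum and classical decoding problems are therefore equivalent up to squaring the number of errors.
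\end{abstract}

\section{Introduction}
Learning an unknown quantum state is expensive in general, and stabilizer states are the standard example of a highly entangled class for which it is cheap. They can be identified in polynomial time from $O(n)$ copies \cite{montanaro}. They can also be learned efficiently from exact Pauli expectation values \cite{rocchetto} in the Probably Approximately Correct (PAC) model of Aaronson \cite{aaronson}. Both algorithms solve linear equations over $\F_2$, which raises the question of what happens under noise.

Gollakota and Liang \cite{gl} showed that PAC-learning stabilizer states with classification noise is at least as hard as Learning Parity with Noise (LPN), and proposed that stabilizer states play the role that parities play in classical learning. Their hard instances, however, are computational basis states, which are difficult only because the measurements are imposed on the learner. A learner that chooses its own measurements can handle any constant rate of global depolarizing noise in polynomial time \cite{cgyz}. Gollakota and Liang also showed that statistical query (SQ) algorithms tolerate global depolarizing noise, and they asked about noise that acts separately on each qubit.

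This local noise is our subject. Let $\Lambda_p(\rho)=(1-p)\rho+pI/2$ be the single-qubit depolarizing channel. The learner receives copies of
\[ \psi_p=\Lambda_p^{\otimes n}(\psi), \]
where $\psi$ is a uniformly random stabilizer state, and may process them with any quantum algorithm. About $pn$ qubits of each copy are hit. Special states can lose information to such noise: the sign of a GHZ state takes $2^{\Omega(pn)}$ copies to recover \cite{abdy}. A typical state does not, and is determined by $O(n^2)$ copies even at small constant $p$ (Proposition~\ref{prop:copies}). For typical states, then, the question is computational.

We show that a very small amount of local noise brings back the hardness of LPN, whatever measurements are used. Write $\LPN(k,m,\eta)$ for the problem of recovering a $k$-bit secret from $m$ random parities, each flipped with probability $\eta$. We call it \emph{hard} if polynomial-size quantum circuits solve it with only negligible probability.

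\begin{theorem}\label{thm:intro1}
Let $k=\lceil n/4\rceil$, $w\ge1$ and $144w^2/n\le p\le 1/2$. If $\LPN(k,n,w/k)$ is hard, then polynomially many copies of $\psi_p$ are computationally indistinguishable from copies of $I/2^n$, even given a description of $\psi$. In particular, no efficient learner finds a nontrivial stabilizer of $\psi$ with non-negligible probability, or outputs a state of non-negligible expected fidelity with $\psi$.
\end{theorem}

The best known attacks on this LPN problem take time $2^{\Theta(w)}\poly(n)$ \cite{prange,cts}. If it is hard whenever $w=\omega(\log n)$, then learning is hard whenever $pn=\omega(\log^2n)$. Learning takes polynomial time when $pn=O(\log n)$ (Proposition~\ref{prop:time}), so this assumption locates the critical noise rate to within a factor of about $\log n$. We stress that LPN at such low noise is a stronger assumption than LPN at constant noise. It has been used before, for instance at rate $\log^2k/k$ in \cite{blvw}.

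Behind Theorem~\ref{thm:intro1} is a result about decoding. In the Learning Stabilizers with Noise (LSN) problem \cite{pqs}, one is given a random stabilizer code and a noisy encoding of a random bit string, and must find the string. Khesin et al.\ \cite{klprv} reduced LPN with secret length $\Theta(pn)$ and noise rate $\Theta(p)$ to LSN. That instance of LPN is easy once $p=O(\sqrt{\log n/n})$. Lu et al.\ \cite{lpqr} built public-key cryptography from LSN at $p=\Theta(n^{-1/2})$, and argued that at low noise LSN and LPN may be incomparable. We give reductions in both directions in this regime.

\begin{theorem}\label{thm:intro2}
Let $4/n\le p\le1/2$ and $k=\lfloor\frac12\sqrt{n/p}\rfloor$. If $\LPN(k,n,p/8)$ is hard, then LSN on $n$ qubits at rate $p$ is hard, for any number of logical qubits.
\end{theorem}

\begin{theorem}\label{thm:intro3}
Let $p\le1/2$ and $\frac12\big(1-(1-p)^{\lfloor pn\rfloor}\big)\le\eta\le\frac12$. (The lower bound holds if $\eta\ge p^2n/2$.) If LSN on $n$ qubits with one logical qubit is hard at rate $p\le 1/20$, then $\LPN(n,m,\eta)$ is hard for every polynomial $m$.
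\end{theorem}

(Quantitative forms of the first two theorems appear as Theorem~\ref{thm:main} and Corollary~\ref{cor:learning}, and of the third as Theorem~\ref{thm:converse}.)

Each direction squares the number of errors. It follows that LPN is hard with polylogarithmically many errors if and only if LSN with one logical qubit is, and the same holds for hardness with $n^\delta$ errors for all $0<\delta<1$ (Corollary~\ref{cor:equiv}). We do not obtain an equivalence at one fixed noise rate. At $p=\Theta(n^{-1/2})$, for example, LSN lies between LPN at noise rate $\Theta(k^{-2/3})$ and LPN at constant noise rate. Also, the converse concerns a known code: we do not show that an LPN solver can learn an unknown state.

The obstacle to Theorems~\ref{thm:intro1} and~\ref{thm:intro2} is that stabilizers commute. For a graph state with symmetric matrix $B$, the error $X^xZ^z$ has syndrome $Bx+z$. If $B$ had a large kernel, finding $x$ would amount to decoding a random linear code, but a random $B$ has almost no kernel. We therefore use LPN twice. The first use replaces a block of $B$ by a low-rank matrix plus a sparse matrix $F$, without the decoder noticing. The second places an LPN instance in the kernel of the low-rank part. We cannot compute the remaining term $Fx$ of the syndrome, but it is sparse, so we let the decoder treat it as a $Z$ error. For this to work, $B$ must look random even to someone who knows $x$ and $Fx$.

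The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} defines the problems.
\item Section~\ref{sec:hint} gives search-to-decision reductions that tolerate one leaked bit of the noise. As a by-product, the search and decision versions of symplectic LPN at rate $1/2$ are equivalent for $p\le1/20$. This was noted as unknown in \cite{lpqr}.
\item Section~\ref{sec:lower} proves the lower bounds. Under the same assumption, efficient SQ learnability does not imply tolerance of local depolarizing noise, even when the target remains identifiable.
\item Section~\ref{sec:converse} proves the converse and the equivalence.
\item Section~\ref{sec:upper} gives two simple learners that complement the lower bounds.
\end{itemize}

\subsection{Related work}
The closest work is \cite{klprv,lpqr}. The reduction of \cite{klprv} passes through decisional symplectic LPN, so a hybrid argument already yields the conclusion of Theorem~\ref{thm:intro1} for $p$ well above $n^{-1/2}$. Its secret length $\Theta(pn)$ is better than our $\Theta(\sqrt{n/p})$ for $p\gg n^{-1/3}$, and worse for $p\ll n^{-1/3}$. From that work we take the idea of absorbing the commutation constraints in a small block of coordinates and then repairing the noise distribution. Its embedding is statistical, whereas ours relies on computational indistinguishability.

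That LPN makes low-rank-plus-sparse matrices look random goes back to Alekhnovich \cite{alekhnovich}. Substitutions of this kind, together with hints about the noise, are used to prove hardness of Learning With Errors with small secrets \cite{gkpv,blprs}. Hints for low-noise LPN appear in \cite{kmp}. Lemma~\ref{lem:lpnhint} is the search-to-decision argument of \cite{aik} with a hint carried along. Our converse follows the strategy of Aggarwal et al.\ \cite{agntv} (see also \cite{gv}), who turn an LPN solver into either a decoder for a code or a distinguisher for its dual. We add the observation that in the symplectic setting both outcomes break the same problem.

On the algorithmic side, Chen et al.\ \cite{cgyz} learn a stabilizer state of fidelity $\tau$ with an arbitrary input in time polynomial in $n$ and quasipolynomial in $1/\tau$. Tang and Steckmann \cite{ts} learn stabilizer structure under Pauli noise of total error probability below $1/2$. Our hard regime begins where a copy is error-free with only negligible probability.

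\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and terminology.} Binary vectors and matrices are over $\F$, and $|x|$ is the Hamming weight. Algorithms are nonuniform quantum circuits with arbitrary two-qubit gates. The symbol $T'$ denotes a fixed polynomial in $T$ and the dimensions of the problem, and may change from line to line. Subspaces, cosets and stabilizer states are described in a canonical form, so a description carries no other information. The \emph{advantage} of a circuit between two inputs is the absolute difference of its acceptance probabilities.

\subsection{Stabilizer formalism}
For $v=(x,z)\in\F^{2n}$ let $W_v=X^xZ^z$, and let $|v|$ count the qubits on which $W_v$ acts nontrivially. Two such operators commute exactly when $[v,v']=x\cdot z'+z\cdot x'$ vanishes. A \emph{Lagrangian} is an $n$-dimensional subspace $L$ on which this form vanishes, so that $L=L^\perp$. The symplectic group is transitive on Lagrangians, and the subgroup preserving $L$ acts as the full linear group on $\F^{2n}/L$. A fixed nonzero vector lies in a uniformly random Lagrangian with probability $1/(2^n+1)$.

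Up to signs, the stabilizer group of a stabilizer state $\psi$ is a Lagrangian $L$. The $2^n$ stabilizer states with this Lagrangian are $W_u\psi W_u^\dagger$ for $u\in\F^{2n}/L$, and they form an orthonormal basis. Stabilizer states and Clifford unitaries can be sampled uniformly and implemented efficiently \cite{ag,ks}.

Let $\cD_p$ be the distribution on $\F^{2n}$ in which each pair $(x_i,z_i)$ is independently uniform with probability $p$ and zero otherwise. Then
\[ \psi_p=\ex_{v\sim\cD_p}W_v\psi W_v^\dagger. \]
The weight $|v|$ is binomial with mean $3pn/4$, and $v$ is uniform given its weight. (The parameter called $p$ in \cite{klprv,lpqr} is our $3p/4$.) The usual entropy bound gives
\begin{equation}\label{eq:ball}
\#\{v\in\F^{2n}:|v|\le n/10\}\le2^{2n/3}.
\end{equation}

\subsection{Decoding and distinguishing problems}
\begin{definition}
Let $\psi$ be a uniformly random stabilizer state, $L$ its Lagrangian, and $v\sim\cD_p$. Each of the following is a supremum over circuits of size $T$.
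\begin{itemize}
\item $\Dec_{n,p}(T)$ is the probability of outputting $v$ on input $(L,v+L)$.
\item $\Dist_{n,p}(T)$ is the advantage between $\psi_p^{\otimes T}$ and $(I/2^n)^{\otimes T}$, when a description of $\psi$ is supplied in both cases.
\item $\LSN_{n,\kappa,p}(T)$ is the probability, minus $2^{-\kappa}$, of outputting a uniform $a\in\F^\kappa$, given a description of a uniform Clifford unitary $U$ and the state $W_vU\ket{0^{n-\kappa},a}$.
\end{itemize}
A problem is \emph{hard} if its quantity is negligible for every polynomial $T$.
\end{definition}

The first problem is the search version of symplectic LPN at rate $1/2$ \cite{klprv,lpqr}. Its decision version asks to distinguish $(L,v+L)$ from $(L,u+L)$ for uniform $u$.

\subsection{The problem of learning parities}
\begin{definition}
Let $G\in\F^{m\times k}$ and $s\in\F^k$ be uniform, and let $e\sim\Ber(\eta)^m$. We write $\LPN_{k,m,\eta}(T)$ for the supremum, over circuits of size $T$, of the probability of outputting $s$ on input $(G,Gs+e)$.
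\end{definition}

This quantity is nondecreasing in $m$. A uniform square matrix is invertible with probability above $1/4$, so for $m\ge k$, solving the first $k$ equations shows that
\begin{equation}\label{eq:prange}
\LPN_{k,m,\eta}(T')\ge\tfrac14(1-\eta)^k.
\end{equation}

We use the quantum form of the Goldreich--Levin theorem. The statement below follows from the case of fixed $(a,s)$ by convexity.

\begin{theorem}[\cite{goldreichlevin,ac}]\label{thm:gl}
Let $a$ be a classical string jointly distributed with $s\in\F^d$, and let $r\in\F^d$ be uniform and independent. If a circuit of size $T$ outputs $r\cdot s$ on input $(a,r)$ with probability $(1+\gamma)/2$, then a circuit of size $T'$ outputs $s$ on input $a$ with probability at least $\gamma^2$.
\end{theorem}

\section{Search-to-decision reductions with a hint}\label{sec:hint}
Both of our main reductions reveal one bit about each of many noise vectors. We first show that this is harmless.

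\subsection{Parities}
\begin{lemma}\label{lem:lpnhint}
Let $h:\F^m\to\F$ be any function and let $u\in\F^m$ be uniform. A circuit of size $T$ has advantage at most $\sqrt{2\LPN_{k,m,\eta}(T')}$ between $(G,Gs+e,h(e))$ and $(G,u,h(e))$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the first acceptance probability minus the second. Given $G$, $y=Gs+e$, $h(e)$ and $r\in\F^k$, draw a uniform vector $u$ and a uniform bit $b$. Put
\[ G'=G+ur\tp,\qquad y'=y+bu=G's+e+(b+r\cdot s)u. \]
The variables $G',s,e,u$ and $b+r\cdot s$ are independent, and all but $e$ are uniform. So $(G',y',h(e))$ has the first distribution if $b=r\cdot s$, and the second otherwise. Output $b$ if the circuit accepts this triple and $b+1$ if it rejects. The output equals $r\cdot s$ with probability $(1+\gamma)/2$. Apply Theorem~\ref{thm:gl} and replace $h(e)$ by a random guess. This recovers $s$ with probability at least $\gamma^2/2$.
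\end{proof}

\subsection{Stabilizer states}
The update $G+ur\tp$ would destroy the commutation relations. In its place we use the update that a Pauli measurement makes to a stabilizer group.

\begin{lemma}\label{lem:symphint}
Let $h:\F^{2n}\to\F$ be any function. Let $L$ and $u\in\F^{2n}$ be uniform and let $v\sim\cD_p$. A circuit of size $T$ has advantage at most $\sqrt{2\Dec_{n,p}(T')}$ between $(L,v+L,h(v))$ and $(L,u+L,h(v))$.
\end{lemma}
\begin{proof}
Let $q_0$ be the acceptance probability on $(L,v+L,h(v))$. Let $q_1$ be the acceptance probability when $v+L$ is shifted by a uniformly random \emph{nonzero} element of $\F^{2n}/L$. The advantage is the absolute value of $\gamma=(1-2^{-n})(q_0-q_1)$.

Given $(L,v+L,h(v))$ and a uniform $r\in\F^{2n}$, we predict $[r,v]$. If $r\in L$, output a random bit. Otherwise form the Lagrangian
\[ L'=(L\cap r^\perp)+\langle r\rangle, \]
which satisfies $L\cap L'=L\cap r^\perp$. Draw a uniform bit $b$ and choose $y\in v+L$ with $[r,y]=b$. This is possible because $r\notin L^\perp$. Run the circuit on $(L',y+L',h(v))$, and output $b$ if it accepts and $b+1$ if it rejects.

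Let $c$ be the unique nonzero element of $(L+L')/L'$. If $b=[r,v]$, then $y+v\in L\cap r^\perp$, so $y+L'=v+L'$. Otherwise $y+L'$ is $v+L'$ shifted by $c$. The pair $(L',c)$ is independent of $(v,b+[r,v])$, and its law is invariant under the symplectic group. It is therefore uniform over pairs consisting of a Lagrangian and a nonzero coset. The circuit thus accepts with probability $q_0$ when $b$ is right and $q_1$ when $b$ is wrong, and the prediction is correct with overall probability $(1+\gamma)/2$.

Since $[r,v]$ is the dot product of $r$ with a reordering of $v$, Theorem~\ref{thm:gl} applies. After guessing $h(v)$, we recover $v$ with probability at least $\gamma^2/2$.
\end{proof}

\begin{proposition}\label{prop:relations}
For every $1\le\kappa\le n$:
\begin{enumerate}
\item[(i)] $\Dist_{n,p}(T)\le T\sqrt{2\Dec_{n,p}(T')}$.
\item[(ii)] If $p\le1/20$, then $\Dec_{n,p}(T)\le\Dist_{n,p}(T')+2e^{-n/128}$.
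\item[(iii)] $\LSN_{n,\kappa,p}(T)\le\Dist_{n,p}(T')$ and $\Dist_{n,p}(T)\le2T\LSN_{n,1,p}(T')$.
\end{enumerate}
\end{proposition}
\begin{proof}
A description of $\psi$ lets us prepare $\psi_p$. Replacing the copies one at a time therefore turns a distinguisher of advantage $\gamma$ into a \emph{one-copy} distinguisher of advantage at least $\gamma/T$.

(i) Given $(L,y+L)$, choose a uniform state $\psi$ with Lagrangian $L$ and prepare $W_y\psi W_y^\dagger$. On average this is $\psi_p$ if $y\sim\cD_p$, and $I/2^n$ if $y$ is uniform. Apply Lemma~\ref{lem:symphint}, with constant $h$, to the one-copy distinguisher.

(ii) Measure one copy in the basis $\{W_y\psi W_y^\dagger\}$ to obtain a coset $y+L$. Run the decoder, and accept if it returns an element of this coset of weight at most $n/10$. On $\psi_p$ we accept whenever the decoder succeeds and $|v|\le n/10$. By Hoeffding's inequality, the weight condition fails with probability at most $e^{-n/128}$. On $I/2^n$ the coset is uniform, so by \eqref{eq:ball} we accept with probability at most $2^{-n/3}$.

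(iii) Given $\psi$, draw $a$ uniformly and then a uniform Clifford unitary $U$ that maps $\ket{0^{n-\kappa},a}$ to $\psi$. The pair $(U,a)$ is uniform. Run the LSN solver on $U$ and one copy, and accept if it returns $a$. The copy $\psi_p$ gives a correctly distributed instance, while on $I/2^n$ we accept with probability $2^{-\kappa}$.

The second inequality is essentially \cite[Theorem~4.1]{lpqr}. Given an instance with $\kappa=1$, let $\psi$ be the state $U\ket{0^n}$. Conditioned on $\psi$, the input state averages to $\psi_p$ if $a=0$, and to $(I-\psi_p)/(2^n-1)$ if $a=1$. The difference is $\frac{2^n}{2^n-1}(\psi_p-I/2^n)$, so the one-copy distinguisher or its negation finds $a$ with probability at least $1/2+\gamma/(2T)$.
\end{proof}

The test in (ii) looks only at $(L,y+L)$. Together with Lemma~\ref{lem:symphint}, it proves the equivalence of search and decision mentioned in the introduction.

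\section{Lower bounds on learning stabilizer states with local noise}\label{sec:lower}

\subsection{Passing to graph states and arbitrary errors}
Our reduction produces only Lagrangians of the form $L_B=\{(x,Bx):x\in\F^n\}$, where $B$ is symmetric with arbitrary diagonal. The coset of $(x,z)$ is then specified by the \emph{syndrome} $Bx+z$. The errors it produces are also far from depolarizing. The next lemma deals with both points.

\begin{lemma}\label{lem:worst}
Let $p\le1/2$. Suppose a circuit of size $T$ recovers $v\sim\cD_p$ from $(L,v+L)$ with probability $\epsilon+2e^{-pn/36}$, where $\epsilon>0$. Then there is a circuit $\mathcal A$ of size $T'$ such that for \emph{every} $v=(x,z)$ with $|v|\le pn/2$,
\[ \Pr_B\big[\mathcal A(B,Bx+z)=v\big]\ge\frac{\epsilon^2}{2(n+1)^2}, \]
where $B$ is a uniformly random symmetric matrix.
\end{lemma}
\begin{proof}
By the Chernoff bound, a sample from $\cD_p$ has weight outside $[pn/2,pn]$ with probability at most $2e^{-pn/36}$. So there is an integer $w$ in this interval such that the circuit succeeds with probability at least $\epsilon$ on uniform errors of weight $w$.

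Fix $v$ with $|v|\le pn/2$. We first recover $v$ from $(L,v+L)$ for uniform $L$. Let $c_j$ be the error that applies $X$ to the first $j$ qubits. As $j$ runs from $0$ to $n$, the weight $|v+c_j|$ changes by at most one per step. It starts at or below $w$, and ends at or above $n-pn/2\ge w$. Hence it equals $w$ for some $j$, which we guess with probability at least $1/(n+1)$.

Next apply a map $\pi$ that permutes the qubits uniformly and acts on each pair $(x_i,z_i)$ by an independent uniform element of $\mathrm{GL}_2(\F)$. This map is symplectic, so $\pi L$ is uniform and independent of $\pi$. If the guess was right, then $\pi(v+c_j)$ is uniform of weight $w$. Decoding its coset and undoing the two changes returns $v$. Writing $g(L)$ for the success probability of this procedure on $L$, we have $\ex g(L)\ge\epsilon/(n+1)$.

Now suppose we are given $(L_B,v+L_B)$. For a Lagrangian $L$ put $Y(L)=\{z:(0,z)\in L\}$. Sample a subspace $Y$ with the law of $Y(L)$ for uniform $L$, and set
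\[ L=\{(x',Bx'+z'):x'\in Y^\perp,\ z'\in Y\}, \]
where $Y^\perp\subseteq\F^n$ refers to the dot product. The Lagrangians with $Y(L)=Y$ are the graphs of those linear maps $Y^\perp\to\F^n/Y$ that define symmetric bilinear forms on $Y^\perp$. The restriction of $B$ is a uniform such form. Thus $L$ is a uniform Lagrangian.

Choose $y\in v+L_B$ uniformly and run the previous procedure on $(L,y+L)$. Since $L\cap L_B$ has index $|Y|$ in $L_B$, we have $y+L=v+L$ with probability $1/|Y|$. Moreover $\ex|Y(L)|=1+\frac{2^n-1}{2^n+1}<2$. By Cauchy--Schwarz, the success probability is at least
\[ \ex\frac{g(L)}{|Y(L)|}\ge\frac{(\ex g(L))^2}{\ex[g(L)\,|Y(L)|]}\ge\frac{\epsilon^2}{2(n+1)^2}. \qedhere \]
\end{proof}

\subsection{Hiding a low-rank block}
Let $m=3k+1$. Draw $S\in\F^{k\times m}$, $C\in\F^{m\times k}$, $g\in\F^m$ and a diagonal matrix $\Delta\in\F^{m\times m}$ uniformly, and draw $E\sim\Ber(\eta)^{m\times m}$, all independently. Define the symmetric matrices
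\begin{equation}\label{eq:AF}
A=CS+(CS)\tp+gg\tp,\qquad F=E+E\tp+\Delta.
\end{equation}
The matrix $A$ has a kernel of dimension at least $k$, and $F$ is sparse. We show that their sum looks random even when $Fx$ is revealed for a sparse $x$.

\begin{lemma}\label{lem:hide}
Fix $x\in\F^m$, and let $\Sigma$ be a uniform symmetric matrix independent of $F$. A circuit of size $T$ has advantage at most
\[ m\sqrt{2\LPN_{k,m,\eta}(T')}+2^{|x|-k} \]
between $(A+F,Fx)$ and $(\Sigma,Fx)$.
\end{lemma}
\begin{proof}
Put $V=CS+E$. Then
\[ A+F=V+V\tp+gg\tp+\Delta,\qquad Fx=Ex+E\tp x+\Delta x. \]
Suppose $V$ is replaced by an independent uniform matrix. Then the first expression is uniform symmetric for every fixed $(E,\Delta)$, because $g$ randomizes the diagonal and $V$ randomizes the other entries. It therefore suffices to bound the cost of this replacement in the triple $(V,Ex,E\tp x)$.

Let $J$ be the support of $x$, and write the rows of $C$ and $E$ as column vectors $c_i$ and $E_i$. Row $i$ of $V$ is $S\tp c_i+E_i$, an LPN instance with matrix $S\tp$ and secret $c_i$. If $i\notin J$, then $E_i$ does not occur in $E\tp x=\sum_{j\in J}E_j$, and it affects $Ex$ only through the bit $E_i\cdot x$. Given $S$, row $i$ and this bit, we can sample the rest of the triple. So Lemma~\ref{lem:lpnhint} lets us replace the rows outside $J$ by uniform vectors one at a time, each at cost $\sqrt{2\LPN_{k,m,\eta}(T')}$.

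After these replacements, $S$ occurs only in the remaining rows $C_JS+E_J$. The $|x|$ rows of $C_J$ are linearly independent except with probability at most $2^{|x|-k}$. When they are, $C_JS$ is uniform and independent of $E$ and of the other rows.
\end{proof}

\subsection{The reduction from learning parities}
\begin{theorem}\label{thm:main}
Let $k\ge1$, $n\ge3k+1$ and
\[ 4\eta+\frac{128\,\eta^2k^2}{n}\le p\le\frac12. \]
Then $\Dec_{n,p}(T)\le O(n^{3/2})\cdot\LPN_{k,n,\eta}(T')^{1/4}$.
\end{theorem}
\begin{proof}
Let $\sigma=\LPN_{k,n,\eta}(T')$, with $T'$ large enough for all the circuits below. Since $\eta\le1/8$ we have $1-\eta\ge e^{-4\eta/3}$. Also $pn\ge12\eta k$, so \eqref{eq:prange} gives
\begin{equation}\label{eq:tail}
e^{-pn/36}\le e^{-\eta k/3}\le(1-\eta)^{k/4}\le(4\sigma)^{1/4}.
\end{equation}
Consider a decoder of size $T$ with success probability $\epsilon+2e^{-pn/36}$. By \eqref{eq:tail} it suffices to bound $\epsilon$, and we may assume $\epsilon>0$. Let $\mathcal A$ be the circuit from Lemma~\ref{lem:worst}.

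\emph{The algorithm.} We are given $(G,y)$ with $y=Gs+e$. Split $G$, $y$ and $e$ into their first $m=3k+1$ rows, with subscript $1$, and their remaining rows, with subscript $2$. Abort if $G_1$ has rank below $k$. Otherwise:
\begin{enumerate}
\item Choose a uniform full-rank $R\in\F^{(2k+1)\times m}$ subject to $RG_1=0$. Call its first $k$ rows $S$, its next $k$ rows $C\tp$, and its last row $g\tp$. Form $A$ as in \eqref{eq:AF}, so that $AG_1=0$.
\item Choose a uniform $M\in\F^{(n-m)\times m}$ subject to $MG_1=G_2$.
\item Draw $F$ as in \eqref{eq:AF} and a uniform symmetric $Q\in\F^{(n-m)\times(n-m)}$. Run $\mathcal A$ on
\[ B=\begin{pmatrix}A+F&M\tp\\ M&Q\end{pmatrix},\qquad
\beta=\begin{pmatrix}Ay_1\\ My_1+y_2\end{pmatrix}. \]
\end{enumerate}
The secret cancels from $\beta$, leaving
\[ \beta=\begin{pmatrix}Ae_1\\ Me_1+e_2\end{pmatrix}=Bx+z,
\qquad\text{where}\quad x=\begin{pmatrix}e_1\\0\end{pmatrix},\quad
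z=\begin{pmatrix}Fe_1\\ e_2\end{pmatrix}. \]
If $\mathcal A$ returns $v=(x,z)$, we read off $e_1$ and solve $G_1s=y_1+e_1$. We bound the probability of this event by changing the experiment in two steps.

\emph{Making $R$ uniform.} The algorithm aborts with probability at most $2^{k-m}\le2^{-k}$. Condition on not aborting. The triple $(B,\beta,v)$ is a function of $(R,M,Q,F,e)$. The kernel of $R$ is a uniform $k$-dimensional subspace, so $R$ is uniform among full-rank matrices. The matrix $M$ is uniform given $(G_1,R)$, because $G_2$ is uniform and $M\mapsto MG_1$ is a linear surjection. The five variables are thus independent. Dropping the rank condition on $R$ changes their law by at most $2^{2k+1-m}=2^{-k}$ in total variation. After this change, $A$ and $F$ are distributed as in Lemma~\ref{lem:hide}.

\emph{Making $B$ uniform.} Fix $e$. From the pair $(A+F,Fe_1)$, a circuit can sample $M$ and $Q$, form $B$, $v$ and $\beta=Bx+z$, and test whether $\mathcal A(B,\beta)=v$. Apply Lemma~\ref{lem:hide} to this circuit and average over $e$. Replacing $A+F$ by an independent uniform symmetric matrix changes the success probability by at most
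\[ m\sqrt{2\sigma}+\ex2^{|e_1|-k}=m\sqrt{2\sigma}+(1+\eta)^m2^{-k}. \]

\emph{The final experiment.} Now $B$ is uniform and independent of $v$. The vector $\Delta e_1$ is supported inside the support of $e_1$, so
\[ \ex|v|\le\ex\big[|e|+|Ee_1|+|E\tp e_1|\big]\le\eta n+2m^2\eta^2\le\eta n+32\eta^2k^2\le pn/4. \]
By Markov's inequality, $|v|\le pn/2$ with probability at least $1/2$. Lemma~\ref{lem:worst} then gives success probability at least $\epsilon^2/(4(n+1)^2)$.

The original algorithm succeeds with probability at most $\sigma$. Hence
\[ \frac{\epsilon^2}{4(n+1)^2}\le\sigma+n\sqrt{2\sigma}+(1+\eta)^m2^{-k}+2\cdot2^{-k}. \]
Finally, $(9/8)^4/2<7/8$ and \eqref{eq:prange} give $2^{-k}\le(1+\eta)^m2^{-k}\le(7/8)^k\le4\sigma$. So $\epsilon^2=O(n^3\sqrt\sigma)$, as required.
\end{proof}

\subsection{Consequences for learning}
\begin{corollary}\label{cor:learning}
Under the conditions of Theorem~\ref{thm:main}, there is a bound $\delta=\poly(T,n)\cdot\LPN_{k,n,\eta}(T')^{1/8}$ such that $\Dist_{n,p}(T)\le\delta$ and $\LSN_{n,\kappa,p}(T)\le\delta$ for all $\kappa$. Moreover, let $\psi$ be a uniform stabilizer state with Lagrangian $L$. A circuit of size $T$ that receives copies of $\psi_p$
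\begin{enumerate}
\item[(a)] outputs a nonzero element of $L$ with probability at most $2^{-n}+\delta$;
\item[(b)] outputs a state of expected fidelity at most $2^{-n}+\delta$ with $\psi$, even if it is told $L$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claims follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:relations}(i),(iii). A distinguisher that knows $\psi$ can run the learner, and then test membership in $L$ or measure the projector $\psi$. On maximally mixed inputs, the output in (a) is independent of $L$, and the output in (b) is independent of $\psi$ given $L$. Either test then passes with probability at most $2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:intro1} and~\ref{thm:intro2}]
We check the conditions of Theorem~\ref{thm:main}. In both cases $3k+1\le n$ for $n\ge13$. For $k=\lceil n/4\rceil$ and $\eta=w/k$, we have $4\eta n+128\eta^2k^2\le16w+128w^2\le pn$. For $k=\lfloor\frac12\sqrt{n/p}\rfloor$ and $\eta=p/8$, each of $4\eta$ and $128\eta^2k^2/n$ is at most $p/2$.
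\end{proof}

We now return to the SQ model of \cite{gl}. Given $L$, fix Hermitian Pauli operators $P_1,\dots,P_n$ representing its canonical basis, and let $D_L$ be uniform over the $n$ corresponding measurements. Let $\mathcal C_L$ be the class of the $2^n$ stabilizer states with Lagrangian $L$. A hypothesis $h\in[-1,1]^n$ has squared loss $\frac1n\sum_i(h_i-\trc(P_i\psi))^2$, so the maximally mixed state has loss $1$.

\begin{corollary}\label{cor:sq}
Every class $\mathcal C_L$ is exactly learnable under $D_L$ with $n$ statistical queries of tolerance $1/(2n)$. But under the hypotheses of Theorem~\ref{thm:intro1}, for uniform $L$ and $\psi\in\mathcal C_L$, every efficient algorithm given $L$ and copies of $\psi_p$ has expected loss at least $1-n^{-\omega(1)}$.
\end{corollary}
\begin{proof}
The query that returns the outcome when the measurement is $P_i$, and zero otherwise, has mean $\trc(P_i\psi)/n=\pm1/n$. This proves the first claim. For the second, let the distinguisher run the algorithm and accept with probability one quarter of the loss. On maximally mixed inputs the signs $\trc(P_i\psi)$ are uniform and independent of $h$, so the expected loss is at least $1$.
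\end{proof}

The obstruction is not a lack of information. For $p\le1/40$ and almost all $L$, the error is with high probability the unique lightest element of its coset (see the proof of Proposition~\ref{prop:copies}). One noisy copy then determines $\psi\in\mathcal C_L$.

\section{A reduction from stabilizer decoding to LPN}\label{sec:converse}
To turn a noisy stabilizer codeword into LPN examples, we take its symplectic products with fresh errors. Because $L=L^\perp$, the coefficient vectors of the resulting equations are the syndromes of those errors, and they look random if decoding is hard.

\begin{theorem}\label{thm:converse}
Let $0<p\le1/2$, $m\ge1$ and $0\le1-2\eta\le(1-p)^{\lfloor pn\rfloor}$. Then
\[ \LPN_{n,m,\eta}(T)\le O(nm)\cdot\Dec_{n,p}(T')^{1/2}. \]
\end{theorem}
\begin{proof}
Let $\delta=\Dec_{n,p}(T')$, and consider an LPN solver of size $T$ with success probability $\epsilon$. Given $(L,v+L)$, let $l_1,\dots,l_n$ be the canonical basis of $L$ and choose $y\in v+L$ uniformly. Then $y=v+\sum_js_jl_j$, where $s$ is uniform and independent of $(L,v)$. Guess $w\in\{0,\dots,\lfloor pn\rfloor\}$ uniformly. For $i=1,\dots,m$, independently draw $t_i\sim\cD_p$ and a bit $\xi_i$ with $\ex(-1)^{\xi_i}=(1-2\eta)/(1-p)^w$. Form the example
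\[ a_i=([t_i,l_1],\dots,[t_i,l_n]),\qquad
b_i=[t_i,y]+\xi_i=a_i\cdot s+[t_i,v]+\xi_i. \]
Run the solver on these examples. If it returns $s$, we recover $v$, so this happens with probability at most $\delta$.

Now replace the vectors $a_i$ by independent uniform vectors, one at a time, keeping the last expression as the definition of $b_i$. Given $L$, the vector $a_i$ is a bijective encoding of $t_i+L$. For fixed $v$, the rest of the experiment depends on $t_i$ only through the bit $[t_i,v]$. By Lemma~\ref{lem:symphint}, each replacement changes the probability of returning $s$ by at most $\sqrt{2\delta}$.

By Markov's inequality $|v|\le pn$ with probability at least $1/4$, so $w=|v|$ with probability at least $1/(4(n+1))$. Fix such $v$ and $w$. Since $\ex(-1)^{[t_i,v]}=(1-p)^{|v|}$, the bits $[t_i,v]+\xi_i$ are independent with law $\Ber(\eta)$. The final experiment is then exactly $\LPN(n,m,\eta)$. Hence $\epsilon/(4(n+1))\le\delta+m\sqrt{2\delta}$.
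\end{proof}

Theorem~\ref{thm:intro3} follows from this and Proposition~\ref{prop:relations}(ii),(iii). The sufficient condition stated there comes from $(1-p)^{\lfloor pn\rfloor}\ge1-p^2n$.

\begin{corollary}\label{cor:equiv}
For a function $w$, put $p=w(n)/n$ and consider the following statements.
\begin{enumerate}
\item[(a)] $\LPN(n,4n,w(n)/n)$ is hard.
\item[(b)] Recovering $v\sim\cD_p$ from $(L,v+L)$ is hard.
\item[(c)] Distinguishing copies of $\psi_p$ from copies of $I/2^n$, given $\psi$, is hard.
\item[(d)] LSN with one logical qubit is hard at rate $p$.
\end{enumerate}
If one statement holds with $w=n^\delta$ for every $\delta\in(0,1)$, then all four do. If one holds with $w=\log^cn$ for some $c>0$, then each holds for some $c>0$.
\end{corollary}
\begin{proof}
For these functions $p\le1/20$ when $n$ is large, so (b), (c) and (d) are equivalent by Proposition~\ref{prop:relations}. By Theorem~\ref{thm:intro1}, statement (a) for $w$ implies (c) for any $w'$ with $144\,w(\lceil n/4\rceil)^2\le w'(n)\le n/2$ for large $n$. By Theorem~\ref{thm:converse}, statement (b) for $w$ implies (a) for any $w'$ with $w^2/2\le w'\le n/2$ for large $n$. Taking $w'=w^3$ in both implications gives both claims.
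\end{proof}

\section{Learners for locally depolarized stabilizer states}\label{sec:upper}
We end with two positive results, both obtained from standard tools. The first shows that our lower bounds are computational.

\begin{proposition}\label{prop:copies}
For $p\le1/40$, a uniformly random stabilizer state $\psi$ can be identified with probability $1-2^{-\Omega(n)}$ by a joint measurement on $O(n^2)$ copies of $\psi_p$.
\end{proposition}
\begin{proof}
Call $\psi$ \emph{good} if its Lagrangian $L$ has no nonzero vector of weight at most $n/10$. By \eqref{eq:ball}, all but a $2^{-n/3}$ fraction of states are good. Note also that $v\sim\cD_p$ has weight at most $n/40$ with probability $1-2^{-\Omega(n)}$.

Let $\psi$ be good and $u\notin L$. We claim that $\psi_p$ and $W_u\psi_pW_u^\dagger$ have trace distance at least $1/2$ for large $n$. This distance equals the total variation distance between $v+L$ and $v+u+L$. The coset $u+L$ contains at most one vector $f$ of weight at most $n/20$. Let $\mathcal V$ be the set of errors of weight at most $n/40$ that, if $f$ exists, act trivially on one fixed qubit in its support. Then $\Pr[v\in\mathcal V]\ge3/4$, and no two elements of $\mathcal V$ have their sum in $u+L$. So the set of cosets meeting $\mathcal V$ has probability at least $3/4$ under the first law and at most $1/4$ under the second. This proves the claim.

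Now let $\varphi\ne\psi$ be another stabilizer state. If it has the same Lagrangian, the claim applies directly. Otherwise choose $u\notin L$ in the Lagrangian of $\varphi$. Conjugation by $W_u$ fixes $\varphi_p$, so the triangle inequality puts $\varphi_p$ at trace distance at least $1/4$ from $\psi_p$. In either case $\|\sqrt{\psi_p}\sqrt{\varphi_p}\|_1\le\sqrt{15/16}$.

For $N$ equally likely states $\rho_i$, the pretty good measurement errs with probability at most $\frac1N\sum_{i\ne j}\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1$ \cite{bk}. There are $2^{O(n^2)}$ good states, so with $r$ copies the error is at most $2^{O(n^2)}(15/16)^{r/2}$.
\end{proof}

\begin{proposition}\label{prop:time}
For $p\le1/2$, every stabilizer state $\psi$ can be identified with probability at least $2/3$ from copies of $\psi_p$ in time $2^{O(pn)}\poly(n)$.
\end{proposition}
\begin{proof}
The eigenvalue of $\psi_p$ on $W_u\psi W_u^\dagger$ is $\Pr[v\in u+L]$. Conditioned on the set of depolarized qubits, $v+L$ is uniform on a subgroup of $\F^{2n}/L$, so no coset is more likely than $L$. That set is empty with probability $\tau=(1-p)^n=2^{-O(pn)}$. Hence the eigenvalue on $\psi$ exceeds every other eigenvalue by at least $\tau$.

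Using $O(t^2/\delta)$ copies of a state $\rho$, and polynomially many gates per copy, one can implement the controlled unitary $e^{-i\rho t}$ to error $\delta$ \cite{lmr,kimmel}. Phase estimation therefore measures the eigenvalue of $\psi_p$ to accuracy $\tau/4$, with error $\delta$, in time $\poly(n,1/\tau,1/\delta)$. Ideal phase estimation leaves eigenvectors unchanged.

Let $r=O(n)$ be the number of copies used by the noiseless learner of \cite{montanaro}. A copy of $\psi_p$ is a random eigenvector, equal to $\psi$ with probability at least $\tau$. Apply phase estimation to $N=\lceil10r/\tau\rceil$ copies with $\delta=1/(100N)$, and keep the $r$ copies with the largest estimates. Up to total error $1/10$, all of them equal $\psi$. Run the noiseless learner on them.
\end{proof}

\section{Discussion and open problems}

\paragraph{The quadratic loss.} Can either reduction preserve the number of errors up to a constant factor? In Theorem~\ref{thm:main} the square is the weight of $Fe_1$, a sum of about $w$ columns that each have weight about $w$. Removing it would close the gap between $\log n$ and $\log^2n$ errors per copy. Removing it in both directions, while preserving the dimension up to a constant factor, would identify LSN at $p=\Theta(n^{-1/2})$ with the LPN assumption behind Alekhnovich's cryptosystem.

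\paragraph{Learning versus decoding.} Our lower bounds hold even when the Lagrangian is known, so they do not use the additional difficulty of finding it. Would an efficient decoder give an efficient learner, or is learning strictly harder?

\paragraph{Other forms of noise.} If the locations of the errors are announced, then decoding a known code is linear algebra and our argument does not apply. Is it still hard to learn an unknown stabilizer state from copies with independently erased qubits? The case of amplitude damping is also not covered by our results.

\end{document}
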